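\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}{A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf \underline{#1}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{FedPD as Inexact Gradient Descent: A Short Convergence Proof and the Exact Range of Communication Skipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedPD is a primal-dual method for federated learning that skips each aggregation with probability $p$. Zhang, Hong, Dhople, Yin and Liu derive its main convergence theorem from a long chain of augmented Lagrangian estimates. We give a self-contained proof with two short lemmas. The averaged global model performs gradient descent with an error, and three inequalities between sums over the whole run control that error. With $L$-smooth losses and stepsize $\eta$, this proves the theorem for every $p\le p^\star=(1-2L\eta)/(1-L^2\eta^2)$, on a wider stepsize range than originally claimed and with constants independent of $p$. The original statement also includes $p^\star<p<1$. We show that it is false at every such $p$, so our proof covers exactly the range in which the theorem holds. We also make explicit an initial condition on the dual variables, which the original proof uses and which cannot be dropped.
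\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, $N$ agents train one model through a server while their data stay local. The FedPD method of Zhang et al.~\cite{fedpd} gives each agent a dual variable that compensates for differences in the data. Their main theorem \cite[Theorem~1]{fedpd} has two cases. The first gives an $O(1/T)$ rate for non-convex losses and arbitrary data. The second bounds the cost of skipping communication when the data are similar. This paper looks for a simple proof of that theorem. All references to \cite{fedpd} are to its arXiv text.

\head{Problem Formulation.} The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\R^d$. We use the following assumptions, which are A1, A2 and A5 of \cite{fedpd}.

\begin{assumption}
$\norm{\nabla f_i(x)-\nabla f_i(y)}\le L\norm{x-y}$ for all $x,y$ and $i$.
\end{assumption}
\begin{assumption}
$\inf f>-\infty$.
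\end{assumption}
\begin{assumption}
{\rm\textsf{($\delta$-Non-I.I.D. Data)}} $\norm{\nabla f_i(x)-\nabla f(x)}\le\delta$ for all $x$ and $i$.
\end{assumption}

\noindent The pairwise condition $\norm{\nabla f_i-\nabla f_j}\le\delta$, also allowed in \cite{fedpd}, implies A3.

Agent $i$ stores a local model $x_i^r$, a dual variable $\lambda_i^r$, and a copy $z_i^r$ of the global model (written $\mathbf{x}^r_{0,i}$ in \cite{fedpd}). All $x_i^0$ and $z_i^0$ equal a common point $x^0$. In round $r\ge0$ the agent finds an approximate minimizer $x_i^{r+1}$ of $f_i(x)+\lin{\lambda_i^r,x-z_i^r}+\frac1{2\eta}\norm{x-z_i^r}^2$. A common coin $\chi_{r+1}\sim\mathrm{Bernoulli}(p)$ is then drawn, independently of the past, and
\begin{equation}\label{eq:alg}
\lambda_i^{r+1}=\lambda_i^r+\frac{x_i^{r+1}-z_i^r}{\eta},\qquad
z_i^{r+1}=\begin{cases}
x_i^{r+1}+\eta\lambda_i^{r+1}&\text{if }\chi_{r+1}=1\text{ (skip)},\\[2pt]
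\frac1N\sum_j(x_j^{r+1}+\eta\lambda_j^{r+1})&\text{if }\chi_{r+1}=0.
\end{cases}
\end{equation}
The local solver (Oracle~I of \cite{fedpd}) stops once the gradient of its subproblem has squared norm at most $\epsilon_1$. By the dual update, this means that for $r\ge1$ and all $i$,
\begin{equation}\label{eq:stop}
\norm{e_i^r}^2\le\epsilon_1,\qquad\text{where } e_i^r:=\nabla f_i(x_i^r)+\lambda_i^r .
\end{equation}

The global model is $\bar z^r=\frac1N\sum_i z_i^r$. It equals the server's model whenever communication takes place. Put
\[
a:=L\eta,\qquad D_0:=f(x^0)-\inf f,\qquad \cG_T:=\frac1T\sum_{r=0}^T\E\norm{\nabla f(\bar z^r)}^2 .
\]
Under A1--A2 and $0<a<(\sqrt5-1)/4$, Theorem~1 of \cite{fedpd} asserts that
\begin{align}
\cG_T&\le \frac{C_2}{T}D_0+C_4\epsilon_1 &&\text{if }p=0,\tag{I}\label{eq:I}\\
\cG_T&\le \frac{C_2}{T}D_0+C_5\Gamma(p)(\delta^2+\epsilon_1)+C_4\epsilon_1&&\text{if $0\le p<1$ and A3 holds}.\tag{II}\label{eq:II}
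\end{align}
The constants $C_2,C_4,C_5$ do not depend on $T,\delta,p$, and
\[
\Gamma(p):=\frac{\eta(N-1)\,(1-C_3^{1/(1-p)})^2\,p\,(p^2(3+a)^2+4)}{N\,(1-2a-p(1+a))^2},\qquad C_3:=\frac{p(1+a)+a}{1-a}.
\]
At $C_3=1$ we define $\Gamma$ by continuity.

\head{Questions to address.}

\noindent\textsf{Q1 (initialization).} The algorithm in \cite{fedpd} leaves $\lambda_i^0$ unspecified. What does the theorem require of it?

\noindent\textsf{Q2 (range).} For which $p$ is \eqref{eq:II} true?

\noindent\textsf{Q3 (proof).} Can both bounds be obtained from the usual descent inequality for $f$?

\head{Related Works.} One line of analysis shows that an augmented Lagrangian decreases. It comes from work on non-convex ADMM and Douglas--Rachford splitting \cite{hlr,lipong}, and \cite{fedpd} follows it. Its simplest form known to us is the envelope argument of Themelis and Patrinos \cite{tp}. That argument treats exact solves without skipping, and allows $a<1/2$, a wider range than ours. FedDR \cite{feddr} adds inexact solves and client sampling, and FedADMM \cite{fedadmm} is its dual counterpart.

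A second line follows $f$ at the average of the local models, together with an error term. It includes FedDyn \cite{feddyn}, whose updates under full participation are those of FedPD with $p=0$, and A-FedPD \cite{afedpd}. These two works are the closest to ours in viewpoint. Neither treats skipped rounds. A recent analysis of FedDyn \cite{daiyan} assumes that $f$ is strongly convex.

Several of our tools are borrowed. Bounding dual increments by primal increments is standard in the first line \cite{hlr}. Virtual averaged iterates are standard for local SGD \cite{stich}. Closing a loop of inequalities between norms of whole sequences is the small-gain method, used in distributed optimization by Nedi\'c, Olshevsky and Shi \cite{nos}. Our counterexample rests on the heavy tails of random affine recursions, found by Kesten \cite{kesten}; see \cite{hm} for their role in optimization and \cite{rrs} for exit times. No result from these papers is needed in our proofs.

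\head{Our Main Contributions.} We answer Q3 with Theorem~\ref{th:main}, whose complete proof is Appendix~\ref{app:main}. It gives \eqref{eq:I} for all $a<1/3$, a range that contains $a<(\sqrt5-1)/4$. On the same range it gives \eqref{eq:II} for all
\[
0\le p\le p^\star:=\frac{1-2a}{1-a^2}.
\]
We do not prove \eqref{eq:II} for $p>p^\star$, because it is false there (Claim~\ref{cl:false}). We are not aware of an earlier statement of this threshold.

\section{Addressing the Scope of the Theorem}\label{sec:scope}

We begin with Q1. The proof in \cite{fedpd} uses the relation \eqref{eq:stop} already at $r=0$, when it bounds $\lambda_i^1-\lambda_i^0$. We therefore assume \eqref{eq:stop} at $r=0$. Each agent can ensure this without communication by taking $\lambda_i^0=-\nabla f_i(x^0)$. Some such condition is necessary, as Appendix~\ref{app:init} shows.

\begin{claim}\label{cl:init}
If $\lambda_i^0=0$ for all $i$, there is a problem satisfying A1--A2 on which \eqref{eq:I} fails for all small $\epsilon_1$, whatever the constants $C_2,C_4$.
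\end{claim}

The next claim is the negative half of the answer to Q2. Its proof is in Appendix~\ref{app:false}.

\begin{claim}\label{cl:false}
There is a $1$-smooth function $f(s,t)$ on $\R^2$, bounded below, with the following property. Let $L=1$, $0<\eta<1/3$ and $p^\star<p<1$. Take $N=2$, $f_1=f-\delta s/2$ and $f_2=f+\delta s/2$. Run FedPD with exact solves from $x^0=0$, with either $\lambda_i^0=-\nabla f_i(0)$ or $\lambda_i^0=0$. Then
\[
\limsup_{\delta\downarrow0}\ \frac1{\delta^2}\liminf_{T\to\infty}\cG_T=\infty .
\]
Hence \eqref{eq:II} fails, even if its constants may depend on $f$ and $p$.
\end{claim}

\begin{remark}
Where the curvature is $-L$, a skip multiplies the disagreement between agents by $1/(1-a)$. An aggregation multiplies its size by $a/(1-a)$. The mean square of this random factor exceeds one exactly when $p>p^\star$. The proof in \cite{fedpd} misses this growth in two steps. It squares a bound on the mean disagreement to bound the second moment, and it replaces an exponent $r+1$ by $1/(1-p)$.\done
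\end{remark}

\section{The FedPD Framework as Gradient Descent}\label{sec:main}

\subsection{The Algorithm in Mean and Deviation Form}

For a tuple $u=(u_1,\dots,u_N)$ of vectors, write
\[
\norm{u}^2=\frac1N\sum_i\norm{u_i}^2,\qquad \bar u=\frac1N\sum_iu_i,\qquad \tilde u=u-\bar u .
\]
A single vector is identified with the tuple of its $N$ copies, so $\norm{u}^2=\norm{\bar u}^2+\norm{\tilde u}^2$. With $\chi_0:=0$, the updates \eqref{eq:alg} say that for all $r\ge0$,
\begin{gather}
x^{r+1}=z^r+\eta(\lambda^{r+1}-\lambda^r),\qquad \bar z^{r+1}=\bar x^{r+1}+\eta\bar\lambda^{r+1},\label{eq:core}\\
\tilde z^r=\chi_r(\tilde x^r+\eta\tilde\lambda^r).\label{eq:coin}
\end{gather}
The identities \eqref{eq:core} do not involve the coins. They also remain true when every tuple is replaced by its mean. The proof uses both facts.

\subsection{Convergence and Complexity Analysis}

\begin{theorem}\label{th:main}
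Assume A1--A2, $0<\eta<\frac1{3L}$ and $T\ge1$. Let \eqref{eq:stop} hold for all $r\ge0$, and set
\[
C_2=\frac{6}{\eta(1-3a)^2},\qquad C_4=\frac{144}{(1-3a)^2},\qquad C_5=\frac{136\,C_4}{\eta}.
\]
{\bf Case I)} If $p=0$, then \eqref{eq:I} holds, and it holds on every run without the expectation.

\noindent{\bf Case II)} If A3 holds and $0\le p\le p^\star$, then
\begin{equation}\label{eq:clean}
\cG_T\le\frac{C_2}{T}D_0+2\eta C_5\,p\,(\delta^2+\epsilon_1)+C_4\epsilon_1,
\end{equation}
and \eqref{eq:II} holds.
\end{theorem}

The constants are not optimized. On the stepsize range of \cite{fedpd} we have $1-3a>1/14$, so $\eta C_2$, $C_4$ and $\eta C_5$ are bounded by absolute constants.

\begin{remark}[{\bf Communication complexity}]
Fix $L$ and $\eta$. To reach $\cG_T\le\epsilon$, it suffices to take $T$ of order $D_0/\epsilon$, $\epsilon_1=c\epsilon$ and $p=\min\{p^\star,c\epsilon/\delta^2\}$, for a small constant $c>0$. The expected number of aggregations is $(1-p)T$. This recovers the whole ``linear'' regime $p<(1-2a)/(1+a)$ of \cite{fedpd} and extends it to $p^\star$. For the value $a=(\sqrt5-1)/8$ tabulated there, these two limits are about $0.60$ and $0.71$. By Claim~\ref{cl:false}, the bound behind the ``logarithmic'' regime, in which $p\to1$ at a fixed stepsize, is not valid in general.\done
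\end{remark}

\begin{remark}[{\bf Large $p$ and other variants}]\label{rm:variants}
Theorem~\ref{th:main} covers any given $p<1$ if the stepsize also satisfies $a\le(1-p)/2$, since then $p\le1-2a\le p^\star$. Appendix~\ref{app:variants} gives three further consequences of the proof. If $f$ is convex, \eqref{eq:II} holds for all $p<1$ and $a<1/3$. For stochastic solvers, \eqref{eq:stop} is needed only in conditional expectation. Finally, the threshold is still $p^\star$ if gradients are measured at the server's most recent model.\done
\end{remark}

\subsection{Connection with Other Analyses}

\noindent{\bf Lagrangian and envelope proofs.} These proofs \cite{fedpd,tp,feddr} introduce a merit function and show that it decreases. They then bound it below in terms of $f$ and convert small steps into small gradients. With skipping, \cite{fedpd} must also compare local and global Lagrangians and iterate a matrix recursion. We apply the descent inequality to $f$ at the points $\bar z^r$ that occur in the theorem. The lower bound is then A2 itself, no conversion is needed, and skipping reduces to two scalar inequalities.

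\smallskip
\noindent{\bf Averaged-model proofs.} The bounds in \cite{feddyn,afedpd} concern $\bar x^r$, so they need a further transfer to $\bar z^r$. They also fix the communication pattern. Our Lemma~\ref{le:descent} holds for every pattern of skips. Because it sums over time before combining the estimates, it has no Lyapunov weights or Young parameters to choose.

\section{Conclusion}

The convergence theorem for FedPD follows from the descent inequality for $f$ and an elementary estimate of the disagreement between agents. With the dual variables properly initialized, its first case holds as stated. Its second case holds if and only if $p\le(1-2L\eta)/(1-L^2\eta^2)$.

\begin{thebibliography}{99}\small
\bibitem{fedpd} X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu, ``FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data,'' arXiv:2005.11418, 2020.
\bibitem{hlr} M. Hong, Z.-Q. Luo, and M. Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
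\bibitem{lipong} G. Li and T. K. Pong, ``Douglas--Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{tp} A. Themelis and P. Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, 2020. arXiv:1709.05747.
\bibitem{feddr} Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen, ``FedDR -- Randomized Douglas--Rachford splitting algorithms for nonconvex federated composite optimization,'' in \emph{NeurIPS}, 2021. arXiv:2103.03452.
\bibitem{fedadmm} H. Wang, S. Marella, and J. Anderson, ``FedADMM: A federated primal-dual algorithm allowing partial participation,'' arXiv:2203.15104, 2022.
\bibitem{feddyn} D. A. E. Acar, Y. Zhao, R. Matas Navarro, M. Mattina, P. N. Whatmough, and V. Saligrama, ``Federated learning based on dynamic regularization,'' in \emph{ICLR}, 2021. arXiv:2111.04263.
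\bibitem{afedpd} Y. Sun, L. Shen, and D. Tao, ``A-FedPD: Aligning dual-drift is all federated primal-dual learning needs,'' in \emph{NeurIPS}, 2024. arXiv:2409.18915.
\bibitem{daiyan} S. Dai and M. Yan, ``Federated optimization under averaged strong convexity assumption,'' arXiv:2611.39302, 2026.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{ICLR}, 2019.
\bibitem{nos} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{kesten} H. Kesten, ``Random difference equations and renewal theory for products of random matrices,'' \emph{Acta Math.}, vol.~131, 1973.
\bibitem{hm} L. Hodgkinson and M. W. Mahoney, ``Multiplicative noise and heavy tails in stochastic optimization,'' in \emph{ICML}, 2021. arXiv:2006.06293.
\bibitem{rrs} C.-H. Rhee, J. Ryu, and I. Seo, ``Exit time analysis for Kesten's stochastic recurrence equations,'' arXiv:2503.05219, 2025.
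\end{thebibliography}

\appendix

\section{Proof of Claim \ref{cl:init}}\label{app:init}

Take $f_1(x)=\frac12(x-1)^2$, $f_2(x)=x$ and $x^0=0$. Then $L=1$, $f(x)=\frac14(x^2+1)$ and $D_0=0$. As $\epsilon_1\to0$, we have $x_1^1\to\eta/(1+\eta)$ and $x_2^1\to-\eta$. Thus $\bar z^1=2\bar x^1\to-\eta^2/(1+\eta)\ne0$. For $T=1$, the left side of \eqref{eq:I} has a positive limit and the right side tends to zero.\done

\section{Proof of Claim \ref{cl:false}}\label{app:false}

This appendix is not used in the proof of Theorem~\ref{th:main}. Here $L=1$, so $\eta=a$. We assume $\delta\le1$.

\subsection{Construction}

With $u_+=\max\{u,0\}$, let
\[
f(s,t)=-\tfrac12s^2+\tfrac14t^2+\tfrac12(|s|-1)_+^2+\tfrac18(t+s-1)_+^2+\tfrac18(t-s-1)_+^2 .
\]
This function is $C^1$ and piecewise quadratic. Its Hessians lie between $\mathrm{diag}(-1,\frac12)$ and $\mathrm{diag}(\frac12,1)$, so it is $1$-smooth. For $u=(t+|s|-1)_+$ we have $|s|\le u+1-t$, and so
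\[
f\ge-|s|+\tfrac14t^2+\tfrac18u^2\ge-1+(t+\tfrac14t^2)+(\tfrac18u^2-u)\ge-4 .
\]
The same estimate shows that $f$ is coercive and attains its minimum. The functions $f_1,f_2$ satisfy A1--A3, including the pairwise form of A3.

The local subproblems have unique minimizers, and the reflection $s\mapsto-s$ exchanges the two agents. Hence $x_1^r=(s_r,t_r)$ and $x_2^r=(-s_r,t_r)$, and the dual variables are mirror images as well. Define
\[
\gamma=a^2/50,\qquad \cB=\{(s,t):|s|\le1-\gamma,\ |t|\le\gamma\}.
\]

\subsection{Properties}

\noindent{\bf The gradients control $t_r$.} Since $\bar\lambda^0=0$, the identity $\bar z^r=\bar x^r+\eta\bar\lambda^r$ holds at $r=0$ too. Then \eqref{eq:core} gives $\bar x^{r+1}=\bar x^r+\eta\bar\lambda^{r+1}$, and so $\bar z^{r+1}=(0,2t_{r+1}-t_r)$. We have $t_0=0$ and $\norm{\nabla f(0,t)}\ge|t|/2$. The triangle inequality in $\ell^2$ yields
\begin{equation}\label{eq:c1}
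\sum_{r=0}^Tt_r^2\le\sum_{r=0}^T\norm{\bar z^r}^2\le4\sum_{r=0}^T\norm{\nabla f(\bar z^r)}^2 .
\end{equation}

\noindent{\bf Leaving $\cB$ moves $t_r$.} Let $r\ge1$, and suppose that $\chi_r=1$ and $|t_r|,|t_{r+1}|\le\gamma$. We show that $x_1^r\in\cB$. After a skip, \eqref{eq:alg} gives $x_1^r=x_1^{r+1}+a\nabla f_1(x_1^{r+1})$. Since $\partial_tf\ge(3t+|s|-1)/4$, the second coordinate of this identity gives
\[
|s_{r+1}|\le1+8\gamma/a+3\gamma\le1+9\gamma/a .
\]
So $x_1^{r+1}$ lies within $10\gamma/a$ of a point $(s,0)$ with $|s|\le1$, where $\partial_sf=-s$. The map $x\mapsto x+a\nabla f(x)$ is $2$-Lipschitz, so the first coordinate gives
\[
|s_r|\le(1-a)+20\gamma/a+a\delta/2\le1-a/10\le1-\gamma .
\]
Thus $x_1^r\in\cB$. As $\chi_r$ is independent of $x_1^r$, Markov's inequality now gives
\begin{equation}\label{eq:c2}
p\gamma^2\,\Prob(x_1^r\notin\cB)\le\E(t_r^2+t_{r+1}^2).
\end{equation}

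\noindent{\bf The motion inside $\cB$ is affine.} On $\cB$ we have $-\partial_sf_1=s+\delta/2$. If $r\ge1$ and $x_1^r,x_1^{r+1}\in\cB$, then \eqref{eq:core} and \eqref{eq:coin} reduce to
\begin{equation}\label{eq:c3}
(1-a)s_{r+1}=\begin{cases}s_r+a\delta/2&\text{if }\chi_r=1,\\-as_r&\text{if }\chi_r=0.\end{cases}
\end{equation}
From any starting value, the coin pairs $10$ and $01$ lead under \eqref{eq:c3} to values that differ by $a\delta/(2(1-a)^2)$.

\subsection{Main Result for Claim \ref{cl:false}}

For a word $w\in\{0,1\}^n$, let $\Pi(w)=\prod_{j=1}^n\frac{w_j+(1-w_j)a}{1-a}$. Under \eqref{eq:c3}, the coins $w$ multiply distances by $\Pi(w)$. For independent Bernoulli$(p)$ letters,
\[
\E\,\Pi^2=\rho^n,\qquad \rho:=\frac{p+(1-p)a^2}{(1-a)^2},
\]
and $\rho>1$ because $p>p^\star$. Since $\Pi$ takes $n+1$ values, one of them, $\pi_n$, satisfies
\[
\pi_n^2\,\Prob(\Pi=\pi_n)\ge\rho^n/(n+1).
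\]
In particular $\pi_n\to\infty$. Take $n$ large and $\delta=\delta_n:=4/(a\pi_n)$.

Fix $r\ge1$, the coins before $\chi_r$, and a word $w$ with $\Pi(w)=\pi_n$. Compare the continuations $10w$ and $01w$, each of which has probability $p(1-p)\Prob(w)$. If both kept $x_1^r,\dots,x_1^{r+n+2}$ in $\cB$, their final values of $s$ would differ by $2/(1-a)^2$. This exceeds the width of $\cB$, so at least one continuation visits its complement. Summing over $w$ gives
\[
\sum_{j=r}^{r+n+2}\Prob(x_1^j\notin\cB)\ge p(1-p)\,\Prob(\Pi=\pi_n)\ge\frac{p(1-p)a^2\rho^n}{16(n+1)}\,\delta_n^2 .
\]
Add this over disjoint blocks of $n+3$ rounds, and apply \eqref{eq:c2} and \eqref{eq:c1}:
\[
\frac1{\delta_n^2}\liminf_{T\to\infty}\cG_T\ge\frac{p^2(1-p)\gamma^2a^2}{128}\cdot\frac{\rho^n}{(n+1)(n+3)} .
\]
The right side tends to infinity while $\delta_n\to0$. This proves the claim.\done

Exact solves are not essential. Given the constants in \eqref{eq:II}, fix $\delta$ and $T$ for which it is violated. The iterates up to time $T$ depend continuously on the residuals $e_i^r$, because $x\mapsto x+\eta\nabla f_i(x)$ has a Lipschitz inverse. The violation therefore persists for all small $\epsilon_1>0$, with any local solver.

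\section{Proofs for Results in Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

Throughout, $0<a<1/3$. We state two lemmas, prove them, and then combine them. The first is deterministic and already contains Case~I.

\begin{lemma}\label{le:descent}
Assume A1--A2. Let $(x^r,z^r,\lambda^r)$ be any sequences that satisfy \eqref{eq:core}, with $x_i^0=z_i^0=x^0$ for all $i$. Put $e_i^r=\nabla f_i(x_i^r)+\lambda_i^r$. Then
\[
(1-3a)^2\sum_{r=0}^T\norm{\nabla f(\bar z^r)}^2\le\frac{6D_0}{\eta}+48L^2\sum_{r=0}^T\norm{\tilde z^r}^2+48\sum_{r=0}^{T+1}\norm{e^r}^2 .
\]
\end{lemma}

The second measures the effect of skipping.

\begin{lemma}\label{le:drift}
Assume A1 and A3, and run FedPD with \eqref{eq:stop} holding for all $r\ge0$. Put $\sigma=\delta+\sqrt{\epsilon_1}$ and $\beta^r=\nabla f(\bar x^r)+\bar\lambda^r$.
\begin{enumerate}
\item[(i)] If $p\le1/8$, then $L^2\,\E\norm{\tilde z^r}^2\le36p\sigma^2$ for every $r$.
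\item[(ii)] If $p\le p^\star$, then $\sum_{r=0}^{T+1}\E\norm{\beta^r}^2\le17(T+2)\sigma^2$.
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Lemma \ref{le:descent}}

Put
\[
g^r=\nabla f(\bar z^r),\qquad v^r=\lambda^{r+1}-\lambda^r,\qquad b^r=g^r+\bar\lambda^{r+1}.
\]
Let $G,V,B$ be their $\ell^2$ norms over $0\le r\le T$; for example, $G^2=\sum_{r=0}^T\norm{g^r}^2$. Let
\[
K=\sqrt{2D_0/\eta},\qquad W=L\Big(\sum_{r=0}^T\norm{\tilde z^r}^2\Big)^{1/2}+\Big(\sum_{r=0}^{T+1}\norm{e^r}^2\Big)^{1/2}.
\]

\noindent{\bf Bound on $B$.} The vector $b^r$ is the mean over $i$ of $\nabla f_i(\bar z^r)-\nabla f_i(x_i^{r+1})+e_i^{r+1}$. By \eqref{eq:core}, $x^{r+1}-\bar z^r=\eta v^r+\tilde z^r$. So A1 gives
\begin{equation}\label{eq:B}
B\le aV+W\le\tfrac13V+W .
\end{equation}

\noindent{\bf Bound on $G$.} By \eqref{eq:core}, the global model takes an inexact gradient step,
\[
\bar z^{r+1}=\bar z^r-\eta(g^r-\bar v^r-b^r).
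\]
Since $f$ is $L$-smooth and $L\eta\le1$,
\[
f(\bar z^{r+1})\le f(\bar z^r)-\tfrac\eta2\norm{g^r}^2+\tfrac\eta2\norm{\bar v^r+b^r}^2 .
\]
Summing over $r$ gives $G^2\le K^2+(V+B)^2$. With \eqref{eq:B},
\begin{equation}\label{eq:G}
G\le\tfrac43V+K+W .
\end{equation}

\noindent{\bf Bound on $V$.} By A1, $\norm{v^r}\le L\norm{x^{r+1}-x^r}+\norm{e^{r+1}}+\norm{e^r}$. Also $x^{r+1}-x^r=\eta v^r-(x^r-z^r)$. The tuple $x^r-z^r$ is zero at $r=0$. For $r\ge1$, we read its mean and deviation from \eqref{eq:core}:
\[
x^r-z^r=\eta(g^{r-1}-b^{r-1})+(\eta\tilde v^{r-1}+\tilde z^{r-1}-\tilde z^r).
\]
The constant tuple $g^{r-1}$ is orthogonal to $\tilde v^{r-1}$. Therefore
\begin{equation}\label{eq:V}
V\le a\big(V+\sqrt{V^2+G^2}+B\big)+2W .
\end{equation}

\noindent{\bf Closing the loop.} By \eqref{eq:G} and the triangle inequality in the plane, $\sqrt{V^2+G^2}\le\frac53V+K+W$. Insert this and \eqref{eq:B} into \eqref{eq:V}. Since $1+\frac53+\frac13=3$, we get
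\[
(1-3a)V\le aK+(2+2a)W .
\]
Now \eqref{eq:G} gives $(1-3a)G\le K+4W$. The right side is a sum of three terms, so its square is at most three times the sum of their squares. This is the stated bound.\done

\subsubsection{Proof of Lemma \ref{le:drift}}

Let $y_r=L\norm{\tilde x^r}$ and $\ell_r=\norm{\tilde\lambda^r}$, so that $y_0=0$. The tuple $\lambda^r+\nabla f(\bar x^r)$ has mean $\beta^r$ and deviation $\tilde\lambda^r$. Its $i$th entry is
\[
e_i^r+[\nabla f_i(\bar x^r)-\nabla f_i(x_i^r)]+[\nabla f(\bar x^r)-\nabla f_i(\bar x^r)].
\]
So A1, A3 and \eqref{eq:stop} give
\begin{equation}\label{eq:S1}
\norm{\beta^r}^2+\ell_r^2\le(y_r+\sigma)^2 .
\end{equation}
By \eqref{eq:core} and \eqref{eq:coin}, $\tilde x^{r+1}-\eta\tilde\lambda^{r+1}=\chi_r\tilde x^r-(1-\chi_r)\eta\tilde\lambda^r$. Hence
\begin{equation}\label{eq:S2}
|y_{r+1}-a\ell_{r+1}|\le L\norm{\tilde x^{r+1}-\eta\tilde\lambda^{r+1}}=\chi_ry_r+(1-\chi_r)a\ell_r .
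\end{equation}
By \eqref{eq:S1}, $\ell_r\le y_r+\sigma$. Using this at both $r$ and $r+1$ in \eqref{eq:S2} gives
\begin{equation}\label{eq:rec}
(1-a)y_{r+1}\le m_ry_r+2a\sigma,\qquad m_r:=\chi_r+(1-\chi_r)a .
\end{equation}
In particular, all moments below are finite. The coin $\chi_r$ is independent of $(y_r,\ell_r)$.

\smallskip
\noindent{\bf Part (i).} Here $\E m_r^2\le\frac18+\frac19<\frac14$. By \eqref{eq:rec}, the numbers $Y_r=(\E y_r^2)^{1/2}$ satisfy $\frac23Y_{r+1}\le\frac12Y_r+\frac23\sigma$. By induction, $Y_r\le4\sigma$. By \eqref{eq:coin},
\[
L\norm{\tilde z^r}\le\chi_r(y_r+a\ell_r)\le\chi_r(4y_r+\sigma)/3 .
\]
The right side has second moment at most $p(17\sigma/3)^2\le36p\sigma^2$.

\smallskip
\noindent{\bf Part (ii).} For $p\le p^\star$ we have
\[
1-a-\E m_r\ge1-2a-p(1-a)\ge\frac{a(1-2a)}{1+a}\ge\frac a4 .
\]
So \eqref{eq:rec} and induction give $\E y_r\le8\sigma$.

Next let $P_r=\E(y_r-a\ell_r)^2$. Squaring \eqref{eq:S2} gives $P_1\le a^2\E\ell_0^2$, and $P_{r+1}\le p\,\E y_r^2+(1-p)a^2\,\E\ell_r^2$ for $r\ge1$. Using $2y_r\ell_r\le y_r^2+\ell_r^2$, we obtain for $r\ge1$
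\[
P_r-P_{r+1}\ge(1-a-p)\,\E y_r^2-a(1-pa)\,\E\ell_r^2\ge a(1-pa)\,\E(y_r^2-\ell_r^2).
\]
The last step uses $1-a-p\ge a(1-pa)$, which is exactly the condition $p\le p^\star$. Sum over $1\le r\le T+1$. Since $a\le1-pa$ and $y_0=0$, the result is $\sum_{r=0}^{T+1}\E(y_r^2-\ell_r^2)\le0$. Then \eqref{eq:S1} gives
\[
\sum_{r=0}^{T+1}\E\norm{\beta^r}^2\le\sum_{r=0}^{T+1}(2\sigma\,\E y_r+\sigma^2)\le17(T+2)\sigma^2 .
\]
This proves the lemma.\done

\subsubsection{Proof of Theorem \ref{th:main}}

If $p=0$ or $N=1$, then $\tilde z^r=0$ for all $r$. Lemma~\ref{le:descent}, together with \eqref{eq:stop} and $T+2\le3T$, gives \eqref{eq:I} on every run. This proves Case~I, and also Case~II for $N=1$.

In Case~II with $N\ge2$, we claim that
\begin{equation}\label{eq:final}
(1-3a)^2\,T\cG_T\le\frac{6D_0}{\eta}+48(T+2)(\epsilon_1+136p\sigma^2).
\end{equation}
For $p\le1/8$, this follows from Lemma~\ref{le:descent} and Lemma~\ref{le:drift}(i). For $1/8<p\le p^\star$, apply Lemma~\ref{le:descent} to the means $(\bar x^r,\bar z^r,\bar\lambda^r)$, viewed as a single agent with loss $f$. They satisfy \eqref{eq:core}, their deviation is zero, and their residual is $\beta^r$. So \eqref{eq:final} follows from Lemma~\ref{le:drift}(ii) and $17\le136p$. Since $\sigma^2\le2(\delta^2+\epsilon_1)$, inequality \eqref{eq:final} implies \eqref{eq:clean}.

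Finally, $1-2a-p(1+a)=(1-a)(1-C_3)$ and $(N-1)/N\ge1/2$. As $1/(1-p)\ge1$,
\begin{equation}\label{eq:Gamma}
\Gamma(p)\ge2\eta p\,\bigg(\frac{1-C_3^{1/(1-p)}}{1-C_3}\bigg)^2\ge2\eta p .
\end{equation}
Hence \eqref{eq:clean} implies \eqref{eq:II}.\done

\subsection{The Variants in Remark \ref{rm:variants}}\label{app:variants}

\noindent{\bf Convex $f$.} Only $N\ge2$ and $p>p^\star$ need an argument. We have $\norm{\lambda_i^r+\nabla f(x_i^r)}\le\sigma$, so monotonicity of $\nabla f$ gives $\frac1N\sum_i\lin{\tilde x_i^r,\tilde\lambda_i^r}\le\sigma\norm{\tilde x^r}$. By Cauchy--Schwarz, $\norm{\tilde x^r}\le\norm{\tilde x^r-\eta\tilde\lambda^r}+\eta\sigma$. With \eqref{eq:S2}, this improves \eqref{eq:rec} to $y_{r+1}\le m_ry_r+2a\sigma$. Now
\[
1-(\E m_r^2)^{1/2}\ge\tfrac12(1-p)(1-a^2)\ge\tfrac49(1-p),
\]
so $Y_r\le3\sigma/(2(1-p))$. As in Part~(i), $L^2\E\norm{\tilde z^r}^2\le9p\sigma^2/(1-p)^2$. Lemma~\ref{le:descent} then gives \eqref{eq:clean} with $p/(1-p)^2$ in place of $p$. For $p>p^\star$ we have $C_3>1$, so Bernoulli's inequality in \eqref{eq:Gamma} gives $\Gamma(p)\ge2\eta p/(1-p)^2$. Thus \eqref{eq:II} holds with the same constants.

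\smallskip
\noindent{\bf Stochastic solvers.} Suppose that $\E\norm{e^0}^2\le\epsilon_1$, and that each later $\norm{e^r}^2$ has expectation at most $\epsilon_1$ given the history before that solve. Lemma~\ref{le:descent} is unaffected. Put $\sigma_r=\delta+\norm{e^r}$. Then \eqref{eq:S1} holds with $\sigma_r$ in place of $\sigma$, and \eqref{eq:rec} holds with $a(\sigma_r+\sigma_{r+1})$ in place of $2a\sigma$. Part~(i), the bound $\E y_r\le8\sigma$, and the telescoping sum are unchanged. The last step of Part~(ii) needs $\E(\sigma_ry_r)\le8\sigma^2$. To get it, multiply the modified \eqref{eq:rec} by $\sigma_{r+1}$ and condition on the history:
\[
(1-a)\,\E(\sigma_{r+1}y_{r+1})\le(8\,\E m_r+2a)\sigma^2\le8(1-a)\sigma^2 .
\]
So all the bounds on $\cG_T$ in Theorem~\ref{th:main} hold with the same constants.

\smallskip
\noindent{\bf The server's most recent model.} The algorithm in \cite{fedpd} does not define the server's model in a skipped round. Suppose it keeps its previous value, and that $\cG_T$ is measured along this sequence. For $k\ge1$, the point $\bar z^k$ is independent of $\chi_k,\chi_{k+1},\dots$. The server receives it with probability $1-p$, and the expected number of rounds in which it is held is at most $\sum_{j\ge0}(1-p)p^j=1$. The initial point is held for at most $1/(1-p)$ rounds in expectation.

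For $p\le p^\star$ we have $1-p\ge a$, and A1--A2 give $\norm{\nabla f(x^0)}^2\le2LD_0$. So Theorem~\ref{th:main} holds with $C_2+2/\eta$ in place of $C_2$. For every $p$, the new $\cG_T$ is at least $1-p$ times the old one, so Claim~\ref{cl:false} holds as well.

\end{document}
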